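# Successive Discretization by Gain per Unit of Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic program with recourse can be approximated by starting from the expected value problem and repeatedly splitting one scenario in two. Hiller proposed taking the split that raises the Jensen bound the most, as a local substitute for the fastest overall convergence. We show that this substitute can be far from optimal, and we give one that is nearly optimal. We assume a fixed number $m$ of random parameters, a bounded density with bounded support, Lipschitz convex recourse, and exact optimization over cuts in all directions.

At a fixed first-stage decision, the largest-gain rule needs $\varepsilon^{-\Theta(m^2)}$ scenarios in the worst case to reach error $\varepsilon$, even for independent uniform variables. Suppose instead that the gain, less a small fixed price, is divided by the entropy that the split adds. The resulting rule uses $\varepsilon^{-m/2}$ scenarios up to logarithmic factors, which is the best worst-case exponent. On every instance, the entropy of its partition is also within $O(\log\log(1/\varepsilon))$ of the least entropy of any partition with error at most $\varepsilon$.

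The entropy bound extends to the full two-stage problem when first-stage decisions are chosen by a center-of-gravity method. Both bounds extend when suitable near-optimal decisions are supplied in advance. All results concern the size of the discretization, not running time.

## Introduction

Partition the support of a random right-hand side into cells, and replace each cell by one scenario at its conditional mean. The resulting linear program bounds the stochastic program from below, and the bound rises as the partition is refined. Olsen [19] and Birge and Wets [2] established convergence of discretization schemes. Frauendorfer and Kall [9] developed refinement strategies, and Maggioni and Spinelli [16] survey the bounds.

Hiller [12] asked how the next cut should be chosen if the aim is fast convergence. He fixed the current first-stage decision and selected the cut with the largest immediate gain. He solved this selection problem for coordinate cuts, but did not relate the gain of one step to the quality of the whole sequence. We address that question here: is there a one-step criterion whose partitions are about as good as those designed with complete foresight?

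We measure a partition $\mathcal P$ by its number of cells $|\mathcal P|$ and by the entropy $H(\mathcal P)$ of its cell probabilities. The quantity $e^{H(\mathcal P)}\le|\mathcal P|$ is the effective number of scenarios. Our rule selects the split that maximizes

$$\frac{\text{gain}-\lambda}{\text{increase in entropy}},$$

where the price $\lambda$ does not depend on the recourse function. For $m$ random parameters with a bounded density on a bounded set, and at a fixed first-stage decision, we prove the following.

1. The rule reaches error $\varepsilon$ with $\varepsilon^{-m/2}$ cells, up to logarithmic factors (Theorem 3.1).

2. For every convex Lipschitz recourse function and every partition $\mathcal P^*$ with error at most $\varepsilon$, its output satisfies
$$H(\mathcal P)\le H(\mathcal P^*)+8m\ln\ln(1/\varepsilon)+C$$
(Theorem 4.1). The cells of $\mathcal P^*$ may be arbitrary Borel sets, and $C$ does not depend on the size of the linear program.

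3. For $m\ge6$, the worst-case exponent of the largest-gain rule lies between $\lfloor(m-1)^2/4\rfloor/8$ and $(m+1)(m+2)/2$ (Theorems 6.1 and 6.2).

The second statement is our main result. It says that on each instance the effective number of scenarios is optimal up to a power of $\ln(1/\varepsilon)$. We do not claim this for the raw number of cells, where our guarantee is a worst-case one. The key observation is that concavity of the entropy pushes an optimal cut away from the probability mass. As a result, the cuts rarely pass through the small pieces of a comparison partition that the rule never sees.

The closest work in stochastic programming is the adaptive partition method of Song and Luedtke [23], extended to continuous distributions by Ramirez-Pico and Moreno [21] and by Forcier and Leclère [8]. That work proves convergence and bounds the number of iterations, but one iteration may split every cell many times.

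Ratio criteria themselves are old. Dividing a gain by the entropy of the split is Quinlan's gain ratio [20], and Riskin and Gray [22] grow quantization trees by decrease in distortion per increase in rate. Nobel and Olshen [18] and Nobel [17] studied termination and consistency of greedy growing, and Bourel [3] treats trees for general Bregman losses. Boutoille and Pagès [4] obtain the asymptotics of optimal partitions for smooth strictly convex functions. Luschgy and Pagès [15] prove optimal rates for a greedy quantizer that redraws its cells at each step. We know of no published guarantee comparable to statement 2 for successive cuts and general convex recourse. In this setting the loss may vanish on large regions and satisfies no triangle inequality.

The paper has six sections. Section 1 fixes the problem and notation. Section 2 derives the rule and the properties of one cut. Section 3 counts the cells, and Section 4 compares the result with the best partition. Section 5 lets the first-stage decision move. Section 6 analyzes the largest-gain rule and gives the example on which it is slow.

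## Section 1: The Problem

We consider

$$z^*=\min_{x\in X}z(x),\qquad z(x)=c_xx+E\,Q(x,\xi),$$

$$Q(x,\xi)=\min\{c_yy:\ By=a+D\xi-Mx,\ y\ge0\}.\tag{1.1}$$

**Assumption 1:** $X$ is a polytope of dimension $n\ge1$. The function $Q$ is finite everywhere, and $Q(x,\cdot)$ is 1-Lipschitz in the Euclidean norm.

**Assumption 2:** The law $\mu$ of $\xi$ is carried by the unit ball $\Xi\subset\mathbb R^m$ and has a density bounded by $\rho$.

The unit radius and unit Lipschitz constant are only a choice of scale. Independence is not required. Throughout, $0<\varepsilon\le1/4$, and $C,c$ denote positive constants that depend only on $m$ and $\rho$. Integrals are with respect to $\mu$ unless stated otherwise.

Let $f=Q(x,\cdot)$ for a fixed $x$. We use only that $f:\mathbb R^m\to\mathbb R$ is convex and 1-Lipschitz. A **minorant** is an affine function $\ell\le f$. Its slope has norm at most 1. A **tangent** at a point is a minorant that equals $f$ there. Feasible dual solutions of (1.1) give minorants, and optimal ones give tangents.

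**Definition 1.1:** Let $A$ be a Borel set with probability $p_A>0$ and conditional mean $b_A$, and let $\ell_A$ be a tangent at $b_A$. The **gap** of $A$ is

$$G(A)=\int_Af-p_Af(b_A)=\int_A(f-\ell_A).$$

Null sets have gap zero. For a finite partition $\mathcal P$ of $\Xi$, put

$$G(\mathcal P)=\sum_{A\in\mathcal P}G(A),\qquad H(\mathcal P)=\sum_{A\in\mathcal P}p_A\ln(1/p_A).$$

Thus $G(\mathcal P)$ is the error of the Jensen bound, and $G(\Xi)\le E|\xi-E\xi|\le1$. Every minorant $\ell$ satisfies

$$G(A)\le\int_A(f-\ell).\tag{1.2}$$

Write $\ell_{\mathcal P}$ for the function equal to $\ell_A$ on each cell $A$ of $\mathcal P$. If disjoint sets $A_i$ with union $W$ each lie in a cell of $\mathcal P$, then (1.2) gives

$$\sum_iG(A_i)\le\int_W(f-\ell_{\mathcal P})\le G(\mathcal P).\tag{1.3}$$

Hiller cuts only across coordinates, in order to preserve independence. We must drop this restriction. Before rescaling, take $\xi$ uniform on $[-1,1]^3$ and $f=(\xi_1+\xi_2-1)_++\xi_3^2$. Cuts across $\xi_3$ always have positive gain, while cuts across $\xi_1$ or $\xi_2$ have none. Only $\xi_3$ is ever cut, and the gap never falls below $1/24$.

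We therefore allow all splits. The best ones turn out to be hyperplane cuts. We assume that the required integrals and maximizers are available exactly.

## Section 2: Derivation of the Selection Rule

Split a cell $A$ of probability $p$ into $A_1$ and $A_2$, with probabilities $p_i$, means $b_i$ and tangents $\ell_i$ at those means. The **gain** and the increase in entropy are

$$g=G(A)-G(A_1)-G(A_2),\qquad h=p_1\ln\frac p{p_1}+p_2\ln\frac p{p_2}.$$

A split with a null part has $g=h=0$. For every minorant $\ell$, (1.2) yields

$$\int_{A_1}(\ell-\ell_A)\ \le\ g\ \le\ p_1(\ell_1-\ell_2)(b_1)\ \le\ 4p_1.\tag{2.1}$$

The last inequality holds because $(\ell_1-\ell_2)(b_2)\le0$ and $|b_1-b_2|\le2$. We also have

$$p_1\ln(p/p_1)\le h\le p_1\ln(ep/p_1).\tag{2.2}$$

Fix a price $\lambda\ge0$. The **score** $s(A)$ is the least $s\ge0$ such that $g\le\lambda+sh$ for all splits of $A$. Put $s(\mathcal P)=\max_{A\in\mathcal P}s(A)$. Applying (2.1) and (2.2) to the smaller part shows that scores are less than 6, and that $g/h\to0$ as the probability of that part tends to zero.

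Both $g$ and $h$ are continuous functions of $(p_1,p_1b_1)$, whose range is compact by Lyapunov's theorem. Hence the largest gain is attained. Likewise, if $s(A)>0$, some nontrivial split has $(g-\lambda)/h=s(A)$. We call it a **best-score split**.

**ALGORITHM 1**

**Step 0:** Set $\mathcal P=\{\Xi\}$.

**Step 1:** If $G(\mathcal P)\le\varepsilon$, STOP.

**Step 2:** Choose a cell of largest score, replace it by the two parts of a best-score split, and go to Step 1.

For the prices we use, the score in Step 2 will always be positive. The first lemma describes the selected split. The form of the hyperplane is familiar from [5] and [6]. What we need in addition is the quadratic term in (2.3).

**Lemma 2.1:** Let $s\ge0$, and let a split with $g>0$ maximize $g-sh$ among all splits of $A$. For any choice of the tangents $\ell_1,\ell_2$, put

$$\varphi=\ell_1-\ell_2+s\ln(p_1/p_2).$$

Then every Borel set $W\subset A_1$ satisfies

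$$\int_W\varphi\ \ge\ \frac{s\,\mu(W)^2}{2p_1},\tag{2.3}$$

and the same holds on $A_2$ with $-\varphi$ and $p_2$. Up to a null set, the split is the cut by the hyperplane $\{\varphi=0\}$. If $s>0$, then

$$\varphi(b_1)\ge s/2,\qquad \mu(A_1\cap\{\varphi\le ts\})\le2tp_1\quad(t\ge0).\tag{2.4}$$

**Proof:** Move $W$ from $A_1$ to $A_2$. Write $w=\mu(W)$, $p_1'=p_1-w$ and $p_2'=p_2+w$. By (1.2), the new gain is at least $g-\int_W(\ell_1-\ell_2)$. The new entropy increase equals $h+w\ln(p_1/p_2)-J$, where

$$J=\sum_{i=1}^2\Big[p_i'\ln\frac{p_i'}{p_i}-p_i'+p_i\Big].$$

Optimality gives $\int_W\varphi\ge sJ$. Both terms of $J$ are nonnegative, and the first is at least $w^2/(2p_1)$ by Taylor's formula. This proves (2.3).

It follows that $\varphi\ge0$ almost everywhere on $A_1$ and $\varphi\le0$ almost everywhere on $A_2$. By (2.1), $\ell_1-\ell_2$ is positive at $b_1$ and negative at $b_2$, so $\{\varphi=0\}$ is a hyperplane. Taking $W=A_1$ and $W=A_1\cap\{\varphi\le ts\}$ in (2.3) gives (2.4). ☒

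The lemma applies to best-score splits with $s=s(A)$, and to largest-gain splits with $s=0$. From now on we cut exactly along the hyperplane, so all cells are convex.

The next lemma shows that the score also bounds the remaining error. Part (a) is a version of Dudley's approximation theorem [7].

**Lemma 2.2:**

(a) There are $K(\varepsilon)\le C\varepsilon^{-m/2}$ minorants whose maximum is within $\varepsilon$ of $f$ on $\Xi$.

(b) If $\lambda=0$ and $G(\mathcal P)>\varepsilon$, then $G(\mathcal P)\le C\ln(1/\varepsilon)\,s(\mathcal P)$.

**Proof:** Choose a subgradient $\gamma$ at each $\xi\in\Xi$. The points $\xi+\gamma$ lie in $2\Xi$, which we divide into $C\varepsilon^{-m/2}$ sets of diameter at most $2\sqrt\varepsilon$. Suppose $\xi+\gamma$ and $\xi'+\gamma'$ lie in the same set. The tangent $\ell'$ at $\xi'$ with slope $\gamma'$ then satisfies

$$(f-\ell')(\xi)\le\langle\gamma-\gamma',\xi-\xi'\rangle\le\tfrac14|\xi+\gamma-\xi'-\gamma'|^2\le\varepsilon.$$

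One tangent for each occupied set proves (a).

For (b), take $K=K(\varepsilon/2)$. Divide a cell $A$ according to which of the $K$ minorants is largest, obtaining parts of probabilities $q_i$. By (2.1) and (2.2),

$$G(A)\le\frac\varepsilon2p_A+s(A)\sum_iq_i\ln\frac{ep_A}{q_i}\le p_A\Big(\frac\varepsilon2+s(A)\ln(eK)\Big).$$

Sum over the cells and use $\varepsilon/2<G(\mathcal P)/2$. ☒

## Section 3: Counting the Cells

A finite sequence of hyperplane cuts defines a binary tree with root $\Xi$. Fix $0<\delta\le1/e$ and put $L=\ln(1/\delta)$. A node other than the root is **thin** if its mean is at distance less than $\delta$ from the hyperplane that created it. A node is **thick** if neither it nor any ancestor is thin. A **fork** is a node with two thick children.

**Lemma 3.1:** There is a bound $I=C(L/\delta)^m$ with the following properties. The tree has at most $I$ forks. For any family of disjoint thick nodes and any cubic grid of side $\delta$, at most $I$ pairs consisting of a node and a cube intersect.

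**Proof:** We work with the closures of the nodes. For a nonempty compact convex set $A$, let $V_k(A)$ be the sum of the $k$-volumes of its projections on the $k$-dimensional coordinate subspaces, with $V_0=1$. If a cut divides $A$ into $A_1$ and $A_2$ with common face $F$, then

$$V_k(A_1)+V_k(A_2)=V_k(A)+V_k(F).$$

Indeed, by convexity a fiber of a projection that meets both parts also meets $F$. Put

$$S_k=V_k(\Xi)+\sum_{\text{forks}}V_k(F).$$

Induction on the tree, with monotonicity of $V_k$ at nodes that are not forks, shows that $\sum V_k(A)\le S_k$ for every family of disjoint thick nodes. The thick nodes form a subtree with $S_0$ leaves, and $S_m=\operatorname{vol}\Xi$.

Let $A_1$ be either child of a fork, and let $k<m$. The face $F$ contains a $k$-simplex of volume at least $cV_k(F)$: lift a largest simplex from its largest coordinate projection. Joining this simplex to the mean of $A_1$ gives a $(k+1)$-simplex of volume at least $c\delta V_k(F)$. The volume of a simplex is at most the sum of the volumes of its coordinate projections. Hence

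$$V_k(F)\le C\delta^{-1}V_{k+1}(A_1).$$

At each fork, mark a child with no more leaves in the thick subtree than its sibling. A path contains at most $\log_2S_0$ marked nodes. Marked nodes with the same number of marked ancestors are disjoint. Therefore

$$S_k\le C+C\delta^{-1}(\log_2S_0)\,S_{k+1},$$

and so $S_k\le C(\delta^{-1}\ln(2S_0))^{m-k}$. The case $k=0$ forces $\ln(2S_0)\le CL$. Thus $S_k\le C(L/\delta)^{m-k}$, which for $k=0$ bounds the number of forks.

Finally, the number of grid cubes meeting $A$ is at most

$$\delta^{-m}\operatorname{vol}(A+[-\delta,\delta]^m)=\sum_k2^{m-k}\delta^{-k}V_k(A).$$

Summing over the family proves the second claim. ☒

Thin nodes can occur only where $f$ bends sharply. The next lemma bounds the total amount of bending.

**Lemma 3.2:** For each $r>0$ there is a function $\Omega\ge0$ with $\int\Omega\le Cr^2$ and the following property. If $|\xi'-\xi|\le r$ and $\ell$ is a tangent at a point within $r$ of $\xi$, then $(f-\ell)(\xi')\le\Omega(\xi)$.

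**Proof:** Put $t=3\sqrt m\,r$ and

$$\Omega(\xi)=2\sum_{i=1}^m\,[f(\xi+te_i)+f(\xi-te_i)-2f(\xi)].$$

The Lebesgue integral of the $i$th bracket along a line parallel to $e_i$ is $t^2$ times the total change of slope, and so is at most $2t^2$. Hence $\int\Omega\le Cr^2$.

Let $u\ge0$ be $f$ minus a tangent at $\xi$. The convex hull of the points $\xi\pm te_i$ contains the ball of radius $3r$ about $\xi$, so $u\le\Omega(\xi)/2$ on that ball. If $\ell$ is a tangent at $\xi''$, then

$$(f-\ell)(\xi')\le f(\xi')+f(2\xi''-\xi')-2f(\xi'')\le u(\xi')+u(2\xi''-\xi')\le\Omega(\xi).\qquad☒$$

**Theorem 3.1:** Let $\delta^2=c\varepsilon/\ln^{m+1}(1/\varepsilon)$ with $c$ sufficiently small, and let $\lambda=\delta^{m+2}$. Then Algorithm 1 stops with

$$|\mathcal P|\le C\varepsilon^{-m/2}\ln^{(m+1)(m+2)/2}(1/\varepsilon).$$

Before each of its cuts, $G(\mathcal P)\le C\ln(1/\varepsilon)\,s(\mathcal P)$.

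**Proof:** For now let $\delta\le1/e$ be arbitrary, with $\lambda=\delta^{m+2}$, and put $\eta=L^{m+1}\delta^2$. Ignore the stopping test and cut as long as some score is positive. Every gain exceeds $\lambda$, so this run is finite. By (2.1), every node has probability at least $\lambda/4$.

Let $\mathcal T$ be the family of thin nodes with thick parents. Its members are disjoint. For $A\in\mathcal T$, label the cut that created $A$ so that $A=A_1$. Let $s_A$ be its score and let $\sigma_A=|\nabla\varphi|$. Thinness means $\varphi(b_A)<\sigma_A\delta$. By (2.4) and the lower bound on probabilities,

$$s_A\le2\sigma_A\delta,\qquad(\ell_1-\ell_2)(b_A)\le C_0L\sigma_A\delta.\tag{3.1}$$

We bound the two sums

$$U=\sum_{A\in\mathcal T}p_A\sigma_A\delta,\qquad\Gamma=\sum_{A\in\mathcal T}G(A)$$

in terms of each other. Take $\Omega$ from Lemma 3.2 with $r=C_1L\delta$, where $C_1\ge\sqrt m$ will be chosen below.

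*Bounding $U$.* For $A\in\mathcal T$, let $e=\nabla\varphi/\sigma_A$. Then

$$\begin{aligned}2\Omega(\xi)&\ge f(\xi+re)+f(\xi-re)-2f(\xi)\\&\ge\ell_1(\xi+re)+\ell_2(\xi-re)-2f(\xi)\\&=\sigma_Ar-(\ell_1-\ell_2)(\xi)-2(f-\ell_1)(\xi).\end{aligned}$$

Integrate over $A$, use (3.1), and sum over $\mathcal T$:

$$(C_1-C_0)LU\le2\int\Omega+2\Gamma.\tag{3.2}$$

*Bounding $\Gamma$.* Consider a moment when $s(\mathcal P)\le s\le12$. Let $W$ be a set of probability $w$ contained in the union of the thick cells of $\mathcal P$. The cells and the grid divide $W$ into at most $I$ parts. On each part use a tangent at the center of its cube. Lemma 3.2, (2.1) and (2.2) give

$$\int_W(f-\ell_{\mathcal P})\le\int_W\Omega+\lambda I+sw\ln(eI/w).$$

Since $w\ln(1/w)\le2Lw+\delta^2$, this implies

$$\int_W(f-\ell_{\mathcal P})\le\int_W\Omega+CL^m\delta^2+CLsw,\tag{3.3}$$

with constants independent of $C_1$.

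Group the members of $\mathcal T$ by the least $j\ge0$ for which $s_A\le2^j\delta^2$. There are at most $CL$ groups. Just before the first member of group $j$ is created, we have $s(\mathcal P)\le2^j\delta^2$, because a cell of largest score is being cut. At that moment every member of the group lies in a thick cell.

Apply (1.3) and (3.3) to the union of the group. For $j=0$ the term $sw$ is at most $\delta^2$. For $j\ge1$ it is at most $4\sum p_A\sigma_A\delta$, summed over the group, by (3.1). Adding the groups gives

$$\Gamma\le\int\Omega+C\eta+C_2LU,\tag{3.4}$$

with $C_2$ independent of $C_1$.

Now choose $C_1=C_0+2C_2+\sqrt m$. Then $\int\Omega\le CL^2\delta^2\le C\eta$, and (3.2) and (3.4) yield

$$LU\le C\eta,\qquad\Gamma\le C\eta.$$

*Counting the cuts.* At most $I$ cuts are made at forks. Every other cut of a thick node creates a member of $\mathcal T$, so by (2.1) and (3.1) these cuts have total gain at most $C_0LU$. The remaining cuts lie inside members of $\mathcal T$ and have total gain at most $\Gamma$. Each gain exceeds $\lambda$, so the number of cuts is at most

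$$I+C\eta/\lambda\le CL^{m+1}\delta^{-m}.$$

*The gap.* At any moment, the cells that are not thick have total gap at most $\Gamma$. Applying (3.3) to the thick cells gives

$$G(\mathcal P)\le C\eta+CL\,s(\mathcal P).$$

For the stated $\delta$, the first term is at most $\varepsilon/2$ and $L\le C\ln(1/\varepsilon)$. Hence $G(\mathcal P)\le2CL\,s(\mathcal P)$ whenever $G(\mathcal P)>\varepsilon$. In particular, the score stays positive until Algorithm 1 stops, and its run is an initial segment of the run just analyzed. ☒

The exponent $m/2$ cannot be improved by any method of partitioning. For the uniform law and $f=|\xi|^2/2$ on $\Xi$, every partition into $N$ cells has gap at least $cN^{-2/m}$ (see [10]).

With price zero we obtain a weaker count, but one that allows the function to change from cut to cut.

**Theorem 3.2:** Let $\lambda=0$. Suppose each cut in a sequence starting from $\{\Xi\}$ is chosen by Step 2 for some convex 1-Lipschitz function whose current gap exceeds $\varepsilon$. Then there are at most $C\varepsilon^{-m}\ln^{2m}(1/\varepsilon)$ cuts.

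**Proof:** By Lemma 2.2, each score $s$ is at least $c\varepsilon/\ln(1/\varepsilon)$. By (2.4) and $|\nabla\varphi|\le2$, both new means are at distance at least $s/4$ from the cut. With $\delta$ a small multiple of $\varepsilon/\ln(1/\varepsilon)$, every cut is therefore made at a fork. Apply Lemma 3.1 to each finite initial segment. ☒

## Section 4: Comparison with the Best Partition

We state the comparison for several functions at once, since Section 5 needs that form. Let $f_1,\dots,f_T$ be convex and 1-Lipschitz, with gaps $G_t$ and tolerances $\Delta_t>0$.

**Lemma 4.1:** Let $\Theta\ge3$, and let $\mathcal P$ be obtained from $\{\Xi\}$ by successive cuts. Suppose each cut is a best-score split for some $f_t$, at any price $\lambda\ge0$. Suppose that its score $s$ and the partition $\mathcal P'$ just before it satisfy

$$\Delta_t\le G_t(\mathcal P')\le\Theta s.\tag{4.1}$$

Suppose also that $T$, $\ln|\mathcal P|$ and all $\ln(1/\Delta_t)$ are at most $\Theta$. If a finite Borel partition $\mathcal P^*$ has $G_t(\mathcal P^*)\le\Theta\Delta_t$ for every $t$, then

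$$H(\mathcal P)\le H(\mathcal P^*)+8m\ln\Theta+C.$$

Moreover, some family of at most $C\Theta^{8m}|\mathcal P^*|$ cells of $\mathcal P$ carries probability at least $1-C/\Theta$.

**Proof:** Put $H^*=H(\mathcal P^*)$. Both claims are immediate if $H^*>\ln|\mathcal P|$, so assume $H^*\le\Theta$. We replace $\mathcal P^*$ by convex cells, divide these into small pieces, and show that outside a small exceptional set no piece is ever split.

*Convex cells.* Let the cells of $\mathcal P^*$ have probabilities $\pi_i>0$. Let $\ell_{ti}$ be a tangent to $f_t$ at the mean of cell $i$, and put

$$d_i=\frac1{T\Theta}\sum_t\frac{f_t-\ell_{ti}}{\Delta_t}.$$

Each $d_i$ is convex and nonnegative, and the differences $d_i-d_j$ are affine. The integrals of the $d_i$ over their own cells sum to at most 1.

As in entropy-constrained quantization [6], assign each point of $\Xi$ to the least index minimizing $d_i+\ln(1/\pi_i)$. The resulting sets $R_i$ are convex and disjoint, and

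$$\sum_i\int_{R_i}\big(d_i+\ln(1/\pi_i)\big)\le1+H^*.\tag{4.2}$$

By Gibbs' inequality, the partition $\{R_i\}$ has entropy at most $1+H^*$.

Let $K_i=R_i\cap\{d_i\le\Theta^2\}$. These sets are convex. By (4.2) and Markov's inequality, they miss probability at most $2/\Theta$. On $K_i$ we have

$$f_t\le\ell_{ti}+\Theta^4\Delta_t\quad\text{for every }t.\tag{4.3}$$

*Small pieces.* Discard the $K_i$ of volume zero. For each remaining one, John's theorem [13] gives affine coordinates in which its closure contains the unit ball about the origin and lies in the ball of radius $m$. Call $(1-1/\Theta)K_i$ its **core**. Passing to the core removes at most a fraction $m/\Theta$ of the volume. The $K_i$ are disjoint and the density is bounded, so the cores miss probability at most $C/\Theta$.

Divide each core into at most $C\Theta^{8m}$ **pieces** of diameter at most $\Theta^{-8}$ in these coordinates. Each point $\xi$ of the core is the center of a ball of radius $1/\Theta$ inside the closure of $K_i$. An affine function $u$ that is nonnegative on $K_i$ therefore has $|\nabla u|\le\Theta u(\xi)$. For $\xi,\xi'$ in the same piece, this gives

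$$|u(\xi)-u(\xi')|\le\Theta^{-7}u(\xi).\tag{4.4}$$

*The exceptional set.* At each cut, mark a child containing no more cells of $\mathcal P$ than its sibling, and label it $A_1$. A path contains at most $\log_2|\mathcal P|\le2\Theta$ marked nodes. Sorting the marked children by their number of marked ancestors gives at most $2\Theta$ layers of disjoint sets. In particular,

$$\sum_{\text{cuts}}p_1\le2\Theta.\tag{4.5}$$

We also claim that

$$\sum_{\text{cuts}}G_t(A_1)/s\le8\Theta^4,\tag{4.6}$$

where $t$ and $s$ belong to the cut. To see this, group the cuts by $t$, by layer, and by the interval $(2^{-j-1},2^{-j}]$ containing $G_t(\mathcal P')$. There are at most $\Theta\cdot2\Theta\cdot2\Theta$ groups. Within one group, the marked children are disjoint and lie in cells of the partition present at the first cut of the group. By (1.3), their gaps sum to at most $2^{-j}$. By (4.1), their scores are at least $2^{-j-1}/\Theta$. Each group thus contributes at most $2\Theta$.

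Call a point **exceptional** if it lies in no core, or if it lies in the marked child of some cut for which one of the following holds:

(a) $p_1<e^{-2\Theta}$;

(b) $f_t-\ell_1>\Theta^5s$ at the point;

(c) $\varphi\le10s/\Theta^2$ at the point.

Case (a) has total probability at most $|\mathcal P|e^{-2\Theta}\le e^{-\Theta}$. Case (b) has probability at most $8/\Theta$, by Markov's inequality and (4.6). Case (c) has probability at most $40/\Theta$, by (2.4) and (4.5). The exceptional set therefore has probability at most $C/\Theta$.

*Other points stay together.* Suppose two nonexceptional points $\xi,\xi'$ lie in the same piece of $K_i$ but in different cells of $\mathcal P$. Consider the cut that separates them, and say $\xi$ lies in its marked child. Then $\varphi(\xi')\le0$. By (4.3), the affine functions

$$u_k=\ell_{ti}+\Theta^4\Delta_t-\ell_k\qquad(k=1,2)$$

are nonnegative on $K_i$. By (4.1), $u_k\le f_t-\ell_k+\Theta^5s$. Since $\ell_1-\ell_2=\varphi+s\ln(p_2/p_1)$, and since (a) and (b) fail,

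$$u_1(\xi)+u_2(\xi)\le2(f_t-\ell_1)(\xi)+\varphi(\xi)+2\Theta s+2\Theta^5s\le\varphi(\xi)+5\Theta^5s.$$

Now $\varphi$ differs from $u_2-u_1$ by a constant, so (4.4) gives

$$\varphi(\xi)\le\varphi(\xi)-\varphi(\xi')\le\Theta^{-7}\big(\varphi(\xi)+5\Theta^5s\big).$$

Hence $\varphi(\xi)\le10s/\Theta^2$. This is case (c), a contradiction.

The nonexceptional part of each piece thus lies in one cell of $\mathcal P$, which proves the second claim. For the first, let the label $Z$ of a point consist of the index of its set $R_i$, together with its piece or, if the point is exceptional, a special symbol. Then

$$H(Z)\le1+H^*+\ln(1+C\Theta^{8m}),\qquad H(\mathcal P\mid Z)\le(C/\Theta)\ln|\mathcal P|\le C.$$

The result follows from $H(\mathcal P)\le H(Z)+H(\mathcal P\mid Z)$. ☒

**Theorem 4.1:** Under Assumption 2, let $f$ be convex and 1-Lipschitz. Run Algorithm 1 with the price of Theorem 3.1, or with price zero. For every finite Borel partition $\mathcal P^*$ with $G(\mathcal P^*)\le\varepsilon$, the output satisfies

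$$H(\mathcal P)\le H(\mathcal P^*)+8m\ln\ln(1/\varepsilon)+C.$$

All but $C/\ln(1/\varepsilon)$ of the probability lies in at most $C|\mathcal P^*|\ln^{8m}(1/\varepsilon)$ cells.

**Proof:** Apply Lemma 4.1 with $T=1$, $\Delta_1=\varepsilon$ and $\Theta=C\ln(1/\varepsilon)$. For the positive price, its hypotheses follow from Theorem 3.1. For price zero, they follow from Lemma 2.2 and Theorem 3.2. ☒

For example, if $f$ has $K$ affine pieces, then $e^{H(\mathcal P)}\le CK\ln^{8m}(1/\varepsilon)$. If $f$ depends on only $r$ linear combinations of the parameters, then Lemma 2.2(a) in dimension $r$ gives $e^{H(\mathcal P)}\le C\varepsilon^{-r/2}\ln^{8m}(1/\varepsilon)$. The algorithm is told neither $K$ nor $r$.

## Section 5: Moving the First-Stage Decision

Let $G_x$ denote the gap for $Q(x,\cdot)$. The discretized objective and its optimal value are

$$z_{\mathcal P}(x)=c_xx+\sum_{A\in\mathcal P}p_AQ(x,b_A)=z(x)-G_x(\mathcal P),\qquad z(\mathcal P)=\min_Xz_{\mathcal P}.$$

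The function $z_{\mathcal P}$ is convex and does not decrease under refinement. Call $\mathcal P$ **$\varepsilon$-accurate** if $z(\mathcal P)\ge z^*-\varepsilon$. Volumes and centroids below are taken in the affine hull of $X$.

Hiller alternates between minimizing $z_{\mathcal P}$ and making one cut at the minimizer $x$. Suppose that cut is chosen by Step 2 with price zero. By Theorem 3.2, the procedure reaches $G_x(\mathcal P)\le\varepsilon$ within $C\varepsilon^{-m}\ln^{2m}(1/\varepsilon)$ cuts, whatever the dimension of $X$. At that point $x$ is $\varepsilon$-optimal and $\mathcal P$ is $\varepsilon$-accurate.

To retain the entropy bound, we limit the number of decisions visited by using the center-of-gravity method [14]. Let $V\ge1+\max_Xz-z^*$.

**ALGORITHM 2**

**Step 0:** Set $\mathcal P=\{\Xi\}$. Perform Steps 1 and 2 a total of $\lceil\log_2(4/\varepsilon)\rceil$ times, and then STOP.

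**Step 1:** Set $\underline z=z(\mathcal P)$ and $X'=X$.

**Step 2:** Repeat the following $\lceil3n\ln(8V/\varepsilon)\rceil$ times.

(a) Let $x$ be the centroid of $X'$, and put $\Delta=(z(x)-\underline z)/2+\varepsilon/4$.

(b) Refine $\mathcal P$ by Step 2 of Algorithm 1, for $Q(x,\cdot)$ and price zero, until $G_x(\mathcal P)\le\Delta$.

(c) Take a subgradient $\gamma$ of $z_{\mathcal P}$ at $x$, within the affine hull of $X$. Intersect $X'$ with $\{x':\langle\gamma,x'-x\rangle\le0\}$. If $\gamma=0$, use any halfspace with $x$ on its boundary.

**Theorem 5.1:** Algorithm 2 returns an $\varepsilon$-accurate partition $\mathcal P$ with at most $C\varepsilon^{-m}\ln^{2m}(1/\varepsilon)$ cells. For every $\varepsilon$-accurate finite Borel partition $\mathcal P^*$,

$$H(\mathcal P)\le H(\mathcal P^*)+8m\ln\big(n\ln^2(V/\varepsilon)\big)+C.$$

**Proof:** Every $\Delta$ is at least $\varepsilon/4$, so Theorem 3.2 bounds the number of cells.

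Consider one pass through Steps 1 and 2. Each discarded point $x'$ satisfies

$$z_{\mathcal P}(x')\ge z(x)-\Delta\ge(z^*+\underline z)/2-\varepsilon/4,$$

and later refinement preserves this bound. By Grünbaum's theorem [11], a halfspace whose boundary contains the centroid holds at most a fraction $1-1/e$ of the volume of a convex body. At the end of the pass, therefore, $\operatorname{vol}X'<\theta^n\operatorname{vol}X$, where $\theta=\varepsilon/(8V)$.

Let $\hat x$ minimize the current $z_{\mathcal P}$. The set $\hat x+\theta(X-\hat x)$ must contain a discarded point. On this set $z_{\mathcal P}\le z(\mathcal P)+\theta V$, by convexity and the bounds $z-1\le z_{\mathcal P}\le z$. Hence

$$z^*-z(\mathcal P)\le(z^*-\underline z)/2+3\varepsilon/8.$$

The initial error is at most 1, so the final error is at most $\varepsilon$.

Finally, if $\mathcal P^*$ is $\varepsilon$-accurate, then at every visited $x$,

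$$G_x(\mathcal P^*)=z(x)-z_{\mathcal P^*}(x)\le z(x)-z^*+\varepsilon\le4\Delta.$$

Lemma 2.2 supplies (4.1), so Lemma 4.1 applies with $\Theta=Cn\ln^2(V/\varepsilon)$. ☒

Theorem 5.1 has exponent $m$ in the cell count. We can recover $m/2$ by running Algorithm 1 once, on an average of recourse functions. The decisions in this average come from a level set of $z$, so they require a preliminary analysis of the problem.

**Theorem 5.2:** There are at most $3n^2$ decisions, all $\varepsilon$-optimal, with the following property. Run Algorithm 1 on the average of their recourse functions, with tolerance $\varepsilon_1=\varepsilon/(360n^6)$ and the corresponding price from Theorem 3.1. The output $\mathcal P$ is $\varepsilon$-accurate, and

$$|\mathcal P|\le C\varepsilon_1^{-m/2}\ln^{(m+1)(m+2)/2}(1/\varepsilon_1),\qquad H(\mathcal P)\le H(\mathcal P^*)+C\ln\big(n\ln(1/\varepsilon)\big)$$

for every $\varepsilon$-accurate finite Borel partition $\mathcal P^*$.

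**Proof:** Put $\tau=\varepsilon/(3n)$ and $S=\{x\in X:z(x)\le z^*+\tau\}$. Choose affine coordinates in which the largest ellipsoid in $S$ is the unit ball. By John's theorem [13], $S$ lies in the ball of radius $n$. There are also at most $n(n+3)/2$ unit vectors $u_i\in\partial S$, with weights $\omega_i>0$, such that $\sum\omega_iu_i=0$ and $\sum\omega_iu_iu_i^{\mathsf T}$ is the identity. For a unit vector $v$ and $q=\max_i\langle u_i,v\rangle$, these identities give

$$0\le\sum_i\omega_i(q-\langle u_i,v\rangle)(1+\langle u_i,v\rangle)=qn-1.\tag{5.1}$$

Our decisions are $0$ and the $u_i$. The output has gap at most $3n^2\varepsilon_1=\tau/(40n^3)$ at each of them.

Let $x$ minimize $z_{\mathcal P}$, so that $z_{\mathcal P}(x)\le z^*$. We first show that $|x|<2n$. Otherwise (5.1) gives an $i$ with $\langle u_i,x\rangle\ge|x|/n\ge2$. Since $S\subset\{\langle u_i,\cdot\rangle\le1\}$, the segment from $u_i$ to $x$ leaves $S$ at once while staying in $X$. Hence $z(u_i)=z^*+\tau$.

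The unit direction $e$ of this segment has $\langle u_i,e\rangle\ge1/(3n)$. The point $x'=u_i-\langle u_i,e\rangle e$ therefore has $|x'|\le1-1/(18n^2)$. If $x^*$ minimizes $z$, then $x'+(x'-x^*)/(36n^3)$ lies in the unit ball, and so in $S$. Convexity gives

$$z(x')\le z^*+\tau-\tau/(37n^3).$$

As $u_i$ lies between $x'$ and $x$, the same upper bound holds for $z_{\mathcal P}(u_i)$. This contradicts the bound on the gap at $u_i$.

Thus $-x/(2n)\in S$. Convexity of $z_{\mathcal P}$ on the segment from this point to $x$ gives

$$z_{\mathcal P}(x)\ge(2n+1)\Big(z^*-\frac\tau{40n^3}\Big)-2n(z^*+\tau)\ge z^*-\varepsilon.$$

The cell count is Theorem 3.1. An $\varepsilon$-accurate $\mathcal P^*$ has gap at most $2\varepsilon$ at each of our decisions, and hence for the average. The entropy bound follows from Lemma 4.1 with $T=1$, $\Delta_1=\varepsilon_1$ and $\Theta=Cn^6\ln(1/\varepsilon_1)$. ☒

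## Section 6: The Largest-Gain Rule and an Example

We return to a fixed $f$ and to Hiller's criterion, with all splits allowed. At each step, the **largest-gain rule** makes the split of largest gain among all cells.

**Theorem 6.1:** The largest-gain rule reaches $G(\mathcal P)\le\varepsilon$ with at most $C\varepsilon^{-(m+1)(m+2)/2}\ln^m(1/\varepsilon)$ cells.

**Proof:** It suffices to prove the bound for error $3\varepsilon$. Let $K=K(\varepsilon)$, and let $g(A)$ be the largest gain in $A$. Lemma 2.2(a) and (2.1) give

$$G(A)\le\varepsilon p_A+Kg(A).$$

Call a node **open** if it and all its ancestors satisfy $G(A)>2\varepsilon p_A$. An open node has $g(A)\ge\varepsilon p_A/K$ and $G(A)\le2Kg(A)$. By (2.1), the means of its children are at distance at least $\delta=\varepsilon/(2K)$ from the cut. Open nodes are therefore thick, and by Lemma 3.1 at most $I$ current cells are open.

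Every other cell lies in a topmost node with $G(A)\le2\varepsilon p_A$. These nodes are disjoint, so the other cells have total gap at most $2\varepsilon$. While $G(\mathcal P)>3\varepsilon$, the next gain is thus at least $\varepsilon/(2KI)$. The total gain is at most 1, so there are at most $2KI/\varepsilon$ such steps. ☒

The quadratic order of the exponent is necessary. In our example, the error lies in a thin shell around a ball in one group of variables. A single cut can remove only a small cap of that shell. The rule prefers to cut a weakly curved function of the other variables, and each such cut duplicates the whole shell.

**Theorem 6.2:** Let $m\ge6$ and $a_m=\lfloor(m-1)^2/4\rfloor/8$. Let $\xi$ be uniform on a cube in $\Xi$. There is a convex 1-Lipschitz function $f$ with the following property. If cells are selected in any order and each is cut by a largest-gain split, then

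$$G(\mathcal P)\ge cN^{-1/a_m},\qquad N=\min\{|\mathcal P|,\,e^{8H(\mathcal P)}\}.\tag{6.1}$$

For any fixed bound on the number of cells, the same holds with $c/2$ for the recourse function of some linear program.

**Proof:** *The instance.* Put $k=\lfloor(m-1)/2\rfloor$ and $j=m-k\ge4$, so that $k(j-1)=8a_m$. Let $\xi=(u,w)$ be uniform on $[0,1]^k\times Z$, where $Z=[-\frac12,\frac12]^j$. Put

$$f(u,w)=\alpha|u|^2+\psi(w),\qquad\psi(w)=(|w|-R)_+.$$

Outside the cube, extend $f$ as the supremum of its tangents at points of the cube. An affine change of variables and a rescaling of $f$ then meet our assumptions, and affect only the constant in (6.1).

Let $\beta=3^{-k}/144$. Choose $R'<R<\sqrt j/2$ so close to $\sqrt j/2$ that $R'\ge3\sqrt j/8$, that $\psi\le1$ on $Z$, and that $Z_0=Z\cap\{|w|<R'\}$ has volume at least $1-\beta$. The constant $0<\alpha\le(R-R')/k$ will be fixed below. We ignore null sets.

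*Central cells.* We follow a family of **central** cells, starting with the root. Each central cell $A$ has a convex base $Y\subset[0,1]^k$, of volume $|Y|$, such that

$$Y\times Z_0\subset A\subset Y\times Z.$$

The bases of the current central cells partition $[0,1]^k$.

On a subset of $Y\times Z$ with probability at least $|Y|/4$, each coordinate of $w$ has conditional density at most 4. Its conditional mean therefore lies in $[-\frac38,\frac38]$, and the mean of $w$ has norm less than $R$. This applies to $A$ itself and, when $A$ is cut, to its larger child, which we label $A_2$. Write $(u_i,w_i)$ for the mean of $A_i$, and $d$ for the diameter of $Y$.

**Case 1: $|w_1|\le R$.** Both tangents can be chosen independent of $w$. By Lemma 2.1, the cut divides only $Y$. Both children are central.

**Case 2: $|w_1|>R$.** With $e=w_1/|w_1|$, we have

$$\varphi=\langle e,w\rangle-R+\alpha\big(|u-u_2|^2-|u-u_1|^2\big).$$

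Hence

$$A_1\subset Y\times\{w\in Z:\langle e,w\rangle\ge R-\alpha d^2\}\subset Y\times(Z\setminus Z_0).\tag{6.2}$$

The child $A_2$ remains central, with the same base. We call this cut a **peel**.

*Peels are few.* Shrink $Y$ by the factor $1/3$ toward each end of a diameter. The parts of $A$ over the two copies have probability at least $3^{-k}|Y|/2$, and their means in $u$ are at least $d/3$ apart. One of these means is at least $d/6$ from that of $A$. Splitting off that part gains at least $2\beta\alpha d^2|Y|$.

On the other hand, a peel has $p_1\le\beta|Y|$ and gains at most

$$\alpha p_1d^2+p_1\psi(w_1)\le\beta\alpha d^2|Y|+p_1.$$

Since the peel has largest gain, $p_1\ge\beta\alpha d^2|Y|$. The peeled sets are disjoint and, by (6.2), have total probability at most $\beta$. Therefore

$$\sum_{\text{peels}}\alpha d^2|Y|\le1.\tag{6.3}$$

For $u\in[0,1]^k$, let $d_1,\dots,d_\nu$ be the diameters at the peels whose bases contain $u$. By (6.3), we have $\sum_i\alpha d_i^2\le4$ outside a set of volume at most $1/4$.

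The current bases with $|Y|<1/(4N)$ also have total volume at most $1/4$. This is clear if $N=|\mathcal P|$. If $N=e^{8H(\mathcal P)}$, their central cells have total probability at most $H(\mathcal P)/\ln(4N)\le1/8$, and each has probability at least $|Y|/2$.

Since $|Y|\le d^k$, on a set of $u$ of volume at least $1/2$ we have both $\sum\alpha d_i^2\le4$ and $d_i\ge(4N)^{-1/k}$ for all $i$. For such $u$,

$$\nu\le\frac4\alpha(4N)^{2/k},\qquad\sum_i(\alpha d_i^2)^{(j-1)/2}\le4(\alpha k)^{(j-3)/2}.\tag{6.4}$$

*The shell survives.* Fix such a $u$. By (6.2), the section of its central cell contains $Z$ minus the halfspaces $\{\langle e_i,w\rangle\ge R-\alpha d_i^2\}$.

Consider the sphere $|w|=R+r$, where $0<r\le(\sqrt j/2-R)/2$. The cube $Z$ contains at least a fraction $c_0>0$ of this sphere. The $i$th halfspace contains at most a fraction

$$C\big(r^{(j-1)/2}+(\alpha d_i^2)^{(j-1)/2}\big).$$

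Neither $c_0$ nor this $C$ depends on $\alpha$. Since $j\ge4$, (6.4) lets us fix $\alpha$ so small that the second terms total at most $c_0/4$. The first terms total at most $c_0/4$ whenever

$$r\le r_1=cN^{-4/(k(j-1))}.$$

The section thus retains a fraction $c_0/2$ of each of these spheres, and the Lebesgue integral of $\psi$ over it is at least $cr_1^2$.

The function $\psi$ vanishes at the mean of each central cell, and the term $\alpha|u|^2$ has nonnegative gap. Hence $G(A)\ge\int_A\psi$ for central cells. Integrating over $u$ gives $G(\mathcal P)\ge cr_1^2$, which is (6.1).

*Linear programs.* Let $f^{(q)}$ be maxima of finitely many tangents of $f$, converging to $f$ uniformly on the cube. Each is a recourse function of the form $\min\{t:\ v=\xi,\ t\ge\ell^i(v)\text{ for all }i\}$.

Suppose that every $f^{(q)}$ had a run, within the given bound on the number of cells, violating (6.1) with constant $c/2$. Pass to a subsequence along which the tree is fixed and all cutting halfspaces converge.

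We argue by induction on the cuts. If the cells being cut converge in measure to a cell of positive probability, their gains converge uniformly over all splits. The limiting cell has positive largest gain, because $f$ is strictly convex in $u$. The limiting cut is therefore a largest-gain split for $f$, and both its parts have positive probability. The gaps and entropies converge as well, so the limiting run violates (6.1). This contradiction completes the proof. ☒

Since $a_m>m/2$ for $m\ge19$, the largest-gain rule misses the optimal exponent in all these dimensions. We have not tried to find the smallest dimension in which it does so.

## Conclusion

Maximizing the immediate improvement in the bound does not maximize the rate of convergence. Even with independent uniform variables and cuts in every direction, its worst-case exponent is of order $m^2$, while $m/2$ is achievable.

Charging each cut for the entropy it adds removes this defect. For bounded densities in fixed dimension and a fixed recourse function, one deterministic rule has the optimal worst-case exponent in the number of cells. On every instance, its effective number of scenarios is within a polylogarithmic factor of the best possible. The rule never looks ahead and never undoes a cut.

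Three questions remain open. We have not shown that the entropy bound holds when the first-stage problem is solved again after every cut. Our two-stage result with cell exponent $m/2$ needs its decisions in advance. Finally, the proofs use exact best-score splits, and an implementation would need to know how roughly those splits can be computed.
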